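\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{itheorem}{Theorem}
\newtheorem{ilemma}[itheorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\theitheorem}{\Alph{itheorem}}

\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\pz}{\mathbf{p}^{(0)}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}

\title[A threshold for memoryless learning]{The harmonic mean as a threshold for memoryless learning with known random overlaps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A memoryless learner holds one of $n$ concepts as a guess, is told only whether each word of the teacher fits that guess, and chooses the next guess by a fixed random rule. Komarova and Rivin showed that the standard rule needs order $n\log n$ words when the overlaps between concepts are independent and uniform. We find the best possible exponent of $n$, for a typical target, when the rule may depend on the matrix of overlaps and must eventually hold each possible target with probability at least $1-\Delta>1/2$. The overlaps are independent, take arbitrarily small values, and have a common density with power-law behavior at $1$. For fixed $\Delta$ the exponent is zero exactly when $\Delta$ is at least the limiting harmonic mean of the rejection probabilities. Below this threshold it is $1-1/\kappa$, where $\kappa$ solves an explicit moment equation. For uniform overlaps and $\Delta=n^{-\gamma}$ it is the minimum of $1/r+(r-1)\gamma/2$ over positive integers $r$.
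\end{abstract}
\maketitle

\section*{Introduction}

This paper is motivated by the analysis of the \emph{memoryless learner algorithm} given by Komarova and Rivin \cite{kr}. There are $n$ concepts $R_1,\dots,R_n$, and a teacher draws independent words from one of them, the target. If the target is $R_k$, a word fits $R_j$ with probability $a_{kj}$, the \emph{overlap}, and rejects it with probability $x_{kj}=1-a_{kj}$. The learner of \cite{kr} keeps its guess until a word rejects it, and then guesses afresh at random. Suppose that the $x_{kj}$, $j\neq k$, are independent, with a density which behaves like $x^\beta$ near $0$. It is shown in \cite{kr} that the learning time is governed by their harmonic mean: it has order $n$ for $\beta>0$, order $n\log n$ for $\beta=0$, and order $n^{1/(1+\beta)}$ for $-1<\beta<0$.

The improvements studied afterwards in this model give the learner memory. Remembering all rejected guesses does not change these orders \cite{kr2}. The batch learner, which tests every word against every concept and records the results, needs order $n^{1/(1+\beta)}$ words under a further independence hypothesis \cite{rivin}. Here we ask a different question.
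\begin{quote}
\emph{How much faster can the learner become if it gets no more memory and no more feedback, but its rule is fitted to the family of concepts?}
\end{quote}

By a \emph{memoryless learner} we mean a distribution for the first guess and two $n\times n$ stochastic matrices: $P^+$, which gives the next guess when the word fits, and $P^-$, which gives it when the word does not. All three may depend on the similarity matrix $A=(a_{kj})$, but not on the target. In \cite{kr}, $P^+=I$ and $P^-$ is uniform off the diagonal. Let $N_\Delta(k)$ be the number of words from which on the guess is correct with probability at least $1-\Delta$, when the target is $R_k$. The learner is \emph{$\Delta$-reliable} if $N_\Delta(k)$ is finite for every $k$. Thus no concept may be given up in order to serve as a memory cell.

We say that \emph{the learning exponent is $\chi$} if, for every $\eta>0$, the following hold with probability tending to $1$ as $n\to\infty$:
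\begin{itemize}
\item every $\Delta$-reliable memoryless learner has $N_\Delta(k)\ge n^{\chi-\eta}$ for all but $\eta n$ values of $k$;
\item some $\Delta$-reliable memoryless learner has $N_\Delta(k)\le n^{\chi+\eta}$ for all but $\eta n$ values of $k$.
\end{itemize}
As in \cite{kr}, then, speed is measured on a typical target.

Throughout, the $x_{kj}$, $k\ne j$, are independent copies of a variable $x$ with density $f$ on $[0,1]$, and we assume that for some $\beta>-1$
\begin{equation}\label{hyp}
\lim_{t\to0}\frac{f(t)}{t^\beta}\in(0,\infty),\qquad \PP(x>t)>0\quad\text{for all }t<1.
\end{equation}
Let $H=1/\E(1/x)$ be the limit of the harmonic mean of a large sample of $x$. It is zero when $\beta\le0$. Our main results are the following.\footnote{Numbers in square brackets locate the statements in the body of the paper.}

\begin{itheorem}{\bf[\ref{mainA}]}\label{A}
Assume \eqref{hyp} and fix $0<\Delta<1/2$.
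\begin{itemize}
\item If $\Delta\ge H$, the learning exponent is $0$. This is always so for $\beta\le0$, and in particular for uniform overlaps.
\item If $\Delta<H$, the learning exponent is $1-1/\kappa$, where $\kappa$ is the unique solution in $(1,1+\beta)$ of
\begin{equation}\label{kappa}
\E\left[\left(\frac{\Delta}{1-\Delta}\cdot\frac{1-x}{x}\right)^{\kappa}\right]=1.
\end{equation}
\end{itemize}
\end{itheorem}

The role of the harmonic mean is thus reversed. A vanishing harmonic mean is what makes the learner of \cite{kr} slower than linear, and it is also what allows the best learner to beat every power of $n$ at every fixed tolerance. For $\beta>0$ the exponent tends to $\beta/(1+\beta)$ as $\Delta\to0$. In this limit the exponents of \cite{kr} can therefore be lowered by exactly $1/(1+\beta)$, in all three of their regimes. As an example, for $f(t)=2t$ the exponent is $1/3$ at $\Delta\approx0.361$ and tends to $1/2$ as $\Delta\to0$.

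The second theorem shows, for uniform overlaps, how the gain disappears when the tolerance shrinks with $n$.

\begin{itheorem}{\bf[\ref{mainB}]}\label{B}
Assume \eqref{hyp} with $\beta=0$, and let $\Delta=n^{-\gamma}$ with $\gamma>0$ fixed. Then the learning exponent is
\begin{equation}\label{chi}
\chi(\gamma)=\min_{r=1,2,\dots}\left(\frac1r+\frac{(r-1)\gamma}{2}\right).
\end{equation}
\end{itheorem}

So the learner of \cite{kr} has the best exponent precisely when $\gamma\ge1$, while $\chi(\gamma)/\sqrt{2\gamma}\to1$ as $\gamma\to0$. We do not determine the factors $n^{o(1)}$ in either theorem, and we do not treat $\Delta\ge1/2$.

\subsection*{Notation}
We put
\[
\alpha=1+\beta,\qquad \delta=\frac{\Delta}{1-\Delta},\qquad z=\frac{1-x}{x},\qquad z_{kj}=\frac{a_{kj}}{x_{kj}}\quad(k\ne j),
\]
so that $1/x=1+z$. Always $\Delta<1/2$, that is, $\delta<1$. We write $\|z\|_p=(\E z^p)^{1/p}$ and $t_+=\max(t,0)$. The norm of a matrix is its largest absolute row sum. The letter $C$ denotes constants which do not depend on $n$ or on the learner.

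\subsection*{Reliable stochastic matrices}
A lower bound has to hold for all pairs $P^\pm$, chosen after $A$ has been seen, and such a pair has more parameters than $A$ has entries. Our starting point is that reliability forces an algebraic relation between the two matrices.

\begin{ilemma}{\bf[\ref{factor}]}
If a memoryless learner is $\Delta$-reliable and $\Delta<1/2$, then $P^+-I=B(I-P^-)$ for a matrix $B$ with $\|B\|\le\delta$.
\end{ilemma}

From this we bound the probability of finding the target by a sum over self-avoiding paths, which may be cut off at will (Theorem \ref{paths}). The learner enters only through the weights of the paths, and the target only through products of the $z_{kj}$. It then suffices to take a union bound over paths, with no union bound over learners.

Two ideas here are borrowed. Removing one site at a time to obtain a self-avoiding expansion is familiar from the fractional moment method in Anderson localization \cite{am,hund}. Cutting a path when it begins to favor a few targets too strongly comes from the time--space lower bounds of Raz \cite{raz} and of Garg, Raz and Tal \cite{grt}.

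\subsection*{Learning along a forest}
The source of the gain is easy to describe for uniform overlaps. Choose about $\sqrt n$ concepts as guides, and attach each remaining concept to the guide which its words reject least often. A learner who moves among the guides lingers for about $\sqrt n$ words at the guide of the target. If it now and then leaves a guide \emph{which has just fitted} to try one of the attached concepts, it has time to try a good part of them. Our learners repeat this device on many levels. They are random walks in a random environment on a forest, and we use percolation of blocks as Lyons and Pemantle do in \cite{lpem}. An equation of the form \eqref{kappa} also governs traps in one-dimensional random environments \cite{kks}.

The description of memoryless learners by Markov chains, and the comparison of particular rules, go back to Niyogi and Berwick \cite{nb}. Time-invariant randomized automata with a positive limiting error were studied by Hellman and Cover \cite{hc}; see \cite{bos} for a survey of later work. We know of no earlier determination of the optimal learning time for a known random similarity matrix.

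Section \ref{sec1} treats reliable learners for an arbitrary matrix $A$. Section \ref{sec2} derives the lower bounds. Section \ref{sec3} introduces the learners on forests, and Section \ref{sec4} uses them to finish the proofs. The choice of some constants is left to the Appendix.

\section{Reliable learners}\label{sec1}

\subsection{Preliminaries}
We have $a_{kk}=1$, and we may assume $0<a_{kj}<1$ for $j\ne k$. Every such matrix is a similarity matrix: take as words the subsets of $\{1,\dots,n\}$, let $R_j$ consist of those containing $j$, and let the teacher of $R_k$ include each $j$ with probability $a_{kj}$.

When the target is $R_k$, the guesses form a Markov chain with initial row vector $\pz$ and transition matrix
\[
T^{(k)}_{ij}=a_{ki}P^+_{ij}+x_{ki}P^-_{ij}.
\]
Put $Q_{kk}(t)=[\pz (T^{(k)})^t]_k$. Then $N_\Delta(k)$ is the least integer $N\ge1$ such that $Q_{kk}(t)\ge1-\Delta$ for all $t\ge N$. Consequently
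\begin{equation}\label{count}
\#\{k:N_\Delta(k)\le N\}\le2\sum_kQ_{kk}(N).
\end{equation}

\begin{remark}
Sublinear time requires both of the freedoms we have allowed. If $P^+=I$, the guesses follow a trajectory of $P^-$ which can be drawn in advance, so $\sum_kQ_{kk}(N)\le N+1$. If the learner does not depend on $A$, then up to its first visit to $k$ it behaves, on average over $A$, like a learner facing $n$ independent copies of $x$. That process does not depend on $k$, so $\E\sum_kQ_{kk}(N)\le N+1$.
\end{remark}

\subsection{A factorization}
Write $L^\pm=P^\pm-I$.

\begin{lemma}\label{factor}
For a $\Delta$-reliable learner, $L^+=-BL^-$ with $\|B\|\le\delta$.
\end{lemma}

\begin{proof}
The Ces\`aro limit $\pi^k$ of $\pz(T^{(k)})^t$ is stationary for $T^{(k)}$, and $\pi^k_k\ge1-\Delta$. Stationarity says that
\[
\pi_k^kL^+_{kj}+\sum_{i\ne k}\pi^k_i\left(a_{ki}L^+_{ij}+x_{ki}L^-_{ij}\right)=0\qquad\text{for all }k,j.
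\]
Let $U$ and $V$ have zero diagonal and off-diagonal entries $U_{ki}=a_{ki}\pi^k_i/\pi^k_k$ and $V_{ki}=x_{ki}\pi^k_i/\pi^k_k$. Then $(I+U)L^+=-VL^-$. Both matrices are nonnegative, and the row sums of $U+V$ are at most $\delta<1$. Hence we can set $B=(I+U)^{-1}V$. From $B=V-UB$ we get $\|B\|\le\delta\max(1,\|B\|)$, and so $\|B\|\le\delta$.
\end{proof}

\subsection{An expansion in self-avoiding paths}
Fix a $\Delta$-reliable learner and an integer $N\ge1$. Let $\lambda=1/N$ and
\[
G=(\lambda I-L^-)^{-1}=\sum_{t\ge0}(1+\lambda)^{-t-1}(P^-)^t.
\]
The matrix $\lambda G$ is stochastic, and Lemma \ref{factor} gives $L^+G=B(I-\lambda G)$. Each row of $L^+G$ therefore has sum zero and absolute sum at most $2\delta$. It follows that the matrix
\[
W_{ij}=\left((L^+G)_{ij}\right)_+
\]
has row sums at most $\delta$.

A \emph{path} of length $r\ge1$ is a sequence $\omega=(j_1,\dots,j_r)$ of distinct indices. Its weight is
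\[
w(\omega)=(\pz G)_{j_1}W_{j_1j_2}\cdots W_{j_{r-1}j_r}.
\]
The weights do not depend on the target, and
\begin{equation}\label{total}
\sum_{\omega\text{ of length }r}w(\omega)\le N\delta^{r-1}.
\end{equation}
For $k\notin\{j_1,\dots,j_{r-1}\}$ let $Z_k(\omega)=z_{kj_1}\cdots z_{kj_{r-1}}$. Note that the last index of the path contributes no factor.

\begin{theorem}\label{paths}
Fix $k$, and mark any set of paths which includes all paths ending at $k$. Let $\cS_k$ be the set of marked paths with no marked proper initial segment. Then
\[
Q_{kk}(N)\le6\sum_{\omega\in\cS_k}w(\omega)Z_k(\omega).
\]
\end{theorem}

\begin{proof}
We help the learner by letting it decline any move of $P^+$ which would lower its chance of reaching $k$. This makes all terms of the expansion nonnegative. We also need versions in which $P^+$ is switched off on a set $S\not\ni k$. Formally, let $z^S_j=0$ for $j\in S$ and $z^S_j=z_{kj}$ for $j\notin S\cup\{k\}$. Define a map of $[0,1]^n$ into itself by $(\Phi^Su)_k=1$ and
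\[
(\Phi^Su)_j=\frac{(P^-u)_j+z_j^S\max\{u_j,(P^+u)_j\}}{1+\lambda+z_j^S},\qquad j\ne k.
\]
It preserves order and is a contraction in the maximum norm. Let $u^S$ be its fixed point, and let $g^S=(\lambda I-L^-)u^S$, so that $u^S=Gg^S$. The fixed point equation reads
\begin{equation}\label{g}
g_j^S=z_j^S\left((L^+u^S)_j\right)_+,\qquad j\ne k.
\end{equation}
Also $g^S_k=1+\lambda-(P^-u^S)_k>0$. Thus $0\le g^S\le1+\lambda\le2$, and $g^S$ vanishes on $S$.

Let $u=u^\emptyset$. For $j\ne k$, multiplying the fixed point equation by $x_{kj}(1+\lambda+z_{kj})=1+\lambda x_{kj}$ shows that $(1+\lambda)u_j\ge(T^{(k)}u)_j$. If $X_t$ is the guess at time $t$, then $(1+\lambda)^{-t}u_{X_t}$, stopped at the first visit to $k$, is a nonnegative supermartingale. Hence
\begin{equation}\label{start}
Q_{kk}(N)\le(1+\lambda)^N\,\pz u\le e\sum_j(\pz G)_j\,g_j^\emptyset.
\end{equation}

Now let $j\notin S\cup\{k\}$, $S'=S\cup\{j\}$ and $d=u^S-u^{S'}$. The maps $\Phi^S$ and $\Phi^{S'}$ differ only in coordinate $j$, where $(P^-u^{S'})_j=(1+\lambda)u^{S'}_j$. So $\Phi^Su^{S'}\ge u^{S'}$, and iterating $\Phi^S$ gives $d\ge0$. Moreover $d_k=0$, and
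\[
d_i\le\frac{1+z_i^S}{1+\lambda+z_i^S}\,\max_ld_l\qquad\text{for }i\ne j,k.
\]
The maximum of $d$ is therefore attained at $j$, which implies $(L^+d)_j\le0$. By \eqref{g},
\begin{equation}\label{step}
g_j^S\le z_{kj}\left((L^+Gg^{S'})_j\right)_+\le z_{kj}\sum_{i\notin S'}W_{ji}\,g_i^{S'}.
\end{equation}

Associate with a path $\omega$ the term $w(\omega)Z_k(\omega)g_{j_r}^{\{j_1,\dots,j_{r-1}\}}$. The sum in \eqref{start} consists of the terms of the paths of length one. By \eqref{step}, the term of a path not containing $k$ is at most the sum of the terms of its extensions by one index. Make this replacement for unmarked paths until none is left. The process ends because paths have length at most $n$, and it leaves the terms of $\cS_k$. Finally use $g^S\le2$ and $2e<6$.
\end{proof}

\section{Lower bounds for random overlaps}\label{sec2}

By \eqref{hyp}, $t^\alpha\PP(z>t)$ has a positive finite limit as $t\to\infty$. Hence $\|z\|_p$ is finite, continuous and strictly increasing for $0<p<\alpha$, and tends to infinity as $p\uparrow\alpha$. Since $\E z=1/H-1$, the condition $\Delta<H$ is equivalent to $\delta\,\E z<1$. In that case \eqref{kappa}, which reads $\delta\|z\|_\kappa=1$, has a unique solution in $(1,\alpha)$. When $\Delta\ge H$ we put $\kappa=1$.

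The randomness of $A$ enters the lower bounds only through the next lemma.

\begin{lemma}\label{chernoff}
For each $r$ in a subset of $\{1,\dots,n\}$, let $F_r\colon(0,\infty)^r\to[0,h_r]$ be a nonrandom measurable function, and let $\E F_r$ be its mean at $r$ independent copies of $z$. With probability $1-O(1/n)$, for all these $r$ and all paths $\omega=(j_1,\dots,j_r)$,
\[
\sum_{k\notin\omega}F_r(z_{kj_1},\dots,z_{kj_r})\le2n\,\E F_r+2rh_r\log n.
\]
\end{lemma}

\begin{proof}
The summands are independent. Since $e^t\le1+2t$ on $[0,1]$, we have $\E\exp(F_r/h_r)\le\exp(2\E F_r/h_r)$. By Markov's inequality a given path fails with probability at most $n^{-2r}$, and there are at most $n^r$ paths of length $r$.
\end{proof}

\subsection{The case of fixed $\Delta$}

\begin{theorem}\label{lowA}
Fix $\Delta<\min(H,1/2)$ and $1<p<\kappa$. With probability $1-O(1/n)$, for every $\Delta$-reliable learner and every $N\geq 1$,
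\[
\sum_kQ_{kk}(N)\le CNn^{1/p}\log n.
\]
\end{theorem}

\begin{proof}
Let $\sigma=\|z\|_p$, so that $\delta\sigma<1$. Let $F_r$ be the indicator of $z_1\cdots z_r>\sigma^rn^{1/p}$. Markov's inequality for the $p$th moment gives $\E F_r\le1/n$. Assume the conclusion of Lemma \ref{chernoff}, which is a property of $A$ alone.

For the target $k$, mark the paths ending at $k$, and the paths avoiding $k$ for which $F_r(z_{kj_1},\dots,z_{kj_r})=1$. A given path $\omega$ of length $r$ lies in $\cS_k$ for at most $3+2r\log n$ values of $k$. For each of them $Z_k(\omega)\le\sigma^{r-1}n^{1/p}$, because no proper initial segment is marked. Theorem \ref{paths} and \eqref{total} give
\[
\sum_kQ_{kk}(N)\le6Nn^{1/p}\sum_{r\ge1}(\delta\sigma)^{r-1}(3+2r\log n).\qedhere
\]
\end{proof}

\subsection{The case $\beta=0$, $\Delta=n^{-\gamma}$}

\begin{theorem}\label{lowB}
Let $\beta=0$, $\Delta=n^{-\gamma}$ and $N=\lceil n^s\rceil$, where $0<s<\chi(\gamma)$. With probability $1-O(1/n)$, we have $\sum_kQ_{kk}(N)=o(n)$ uniformly over all $\Delta$-reliable learners.
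\end{theorem}

\begin{proof}
Let $\chi=\chi(\gamma)\le1$ and $t_i=n^{\chi-(i-1)\gamma}$. The definition \eqref{chi} says that
\begin{equation}\label{prod}
t_1\cdots t_r=n^{r\chi-r(r-1)\gamma/2}\le n\qquad\text{for every }r.
\end{equation}
Let $r_0$ be the first index with $t_{r_0}\le1$; it does not depend on $n$. For the target $k$, mark a path of length $r$ if $j_r=k$, or $z_{kj_r}>t_r$, or $r=r_0$. For $r\le r_0$ put
\[
F_r=\mathbf 1\{z_r>t_r\text{ or }r=r_0\}\prod_{i<r}z_i\mathbf 1\{z_i\le t_i\},\qquad h_r=t_1\cdots t_{r-1}.
\]
We have $\PP(z>t)\le C/t$ for all $t>0$, and so $\E(z\mathbf 1\{z\le n\})\le C\log n$. Together with $1\le1/t_{r_0}$, this gives $\E F_r\le n^{o(1)}/t_r$.

Let $\omega$ have length $r\le r_0$. The target $k=j_r$ contributes at most $h_r$ to the sum below, and a target $k\notin\omega$ contributes $F_r(z_{kj_1},\dots,z_{kj_r})$. By Lemma \ref{chernoff},
\[
\sum_{k:\ \omega\in\cS_k}Z_k(\omega)\le n^{o(1)}\left(\frac n{t_r}+h_r\right).
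\]
Since $N\delta^{r-1}\le Cn^{s-\chi}t_r$, Theorem \ref{paths}, \eqref{total} and \eqref{prod} yield
\[
\sum_kQ_{kk}(N)\le n^{s-\chi+o(1)}\sum_{r\le r_0}(n+t_1\cdots t_r)\le n^{1+s-\chi+o(1)}.\qedhere
\]
\end{proof}

\section{A class of learners on forests}\label{sec3}

\subsection{Reliability and speed}
Arrange the concepts in a rooted forest, and write $u\prec v$ if $u$ is a proper ancestor of $v$. Give each vertex a \emph{rate} $b_v>0$, so that the rates of the children of any vertex add up to less than $1$. Roots of rate $1$ are called \emph{main roots}. The learner behaves as follows.
\begin{itemize}
\item It starts at a root, chosen with probability proportional to its rate.
\item If the word fits, it moves to each child $v$ of its guess with probability $b_v$, and otherwise stays.
\item If the word does not fit, it moves to the parent of its guess. At a root, it draws a root again as at the start.
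\end{itemize}

Given positive \emph{labels} $z_v$ on the vertices, define
\[
c(v)=b_v\prod_{u\prec v}b_uz_u,\qquad m(v)=c(v)(1+z_v),\qquad \cR(v)=1+\sum_{u\preceq v}\frac1{c(u)},
\]
and, starting from $D=0$ at the leaves,
\begin{equation}\label{D}
D(u)=\sum_{v\text{ child of }u}b_v\bigl(1+z_v+z_vD(v)\bigr).
\end{equation}
For the target $k$ we use the labels $z_v=z_{kv}$, $v\ne k$. The missing label of $k$ is not needed in either of the next two lemmas.

\begin{lemma}\label{reliable}
Suppose that $D(k)<\delta$ for every $k$, where $D(k)$ is computed with the labels of the target $k$. Then the learner is $\Delta$-reliable.
\end{lemma}

\begin{proof}
Under the target $k$, the vertex $k$ can be reached from everywhere. Since it is never rejected, $k$ and its descendants form a closed class, which is irreducible and aperiodic. This class is a tree, so its stationary law satisfies $\pi_ua_{ku}b_v=\pi_vx_{kv}$ whenever $v$ is a child of $u$. Hence
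\[
\sum_{v\succ k}\frac{\pi_v}{\pi_k}=\sum_{v\succ k}b_v(1+z_v)\prod_{k\prec u\prec v}b_uz_u=D(k),
\]
and $Q_{kk}(t)\to1/(1+D(k))>1-\Delta$.
\end{proof}

\begin{lemma}\label{speed}
Let the target $k$ be a leaf, and suppose that there is a main root other than $k$. Let $\Sigma_0$ be the sum of $m(v)$ over the main roots $v\ne k$, and $\Sigma_1$ the sum over all other $v\ne k$. Then, with an absolute constant $C$,
\[
N_\Delta(k)\le C\,\cR(k)\left(\Sigma_0|\log\Delta|+\Sigma_1/\Delta\right).
\]
\end{lemma}

\begin{proof}
The state $k$ is absorbing. Add a vertex $o$ as the parent of all roots, and let the learner pass through $o$, at no cost in time, whenever it draws a root. Let $m(o)$ be the sum of the rates of the roots. Until absorption we then have the random walk on a tree with loops, in which the edge from $v$ to its parent has conductance $c(v)$ and the total conductance at $v$ is $m(v)$.

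Let $\Gamma(u,v)$ be the expected number of visits to $v$ before absorption, starting at $u$. We use three standard facts \cite[Chapter 2]{lp}: $\Gamma(u,v)\le\Gamma(v,v)$; $m(u)\Gamma(u,v)=m(v)\Gamma(v,u)$; and $\Gamma(v,v)/m(v)$ is the effective resistance between $v$ and $k$, which in a tree is the sum of $1/c$ along the path. They give
\[
\Gamma(o,v)=\frac{m(v)}{m(o)}\Gamma(v,o)\le m(v)\cR(k)
\]
for every $v\neq k$. If $v$ is a main root, they also give $\Gamma(u,v)\le m(v)\cR(k)$ for every $u$, since $c(v)=1$.

By the first bound, the time spent away from the main roots before absorption exceeds $2\cR(k)\Sigma_1/\Delta$ with probability at most $\Delta/2$. By the second, from any starting point the time spent at main roots reaches $J=\lceil2\cR(k)\Sigma_0\rceil$ with probability at most $1/2$. By the strong Markov property it reaches $J\lceil\log_2(2/\Delta)\rceil$ with probability at most $\Delta/2$. As $\cR(k)\Sigma_0\ge1$, the lemma follows.
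\end{proof}

\subsection{Placing the concepts}
We first design a forest without looking at $A$, and then assign concepts to its vertices. Put $\xi=(\log n)^{-2/\alpha}$, so that $\PP(x<\xi)=O(\log^{-2}n)$.

A \emph{template} is a nonrandom forest with rates, in which all roots have rate $1$ and all leaves lie on one level, which is not that of the roots. The other vertices are \emph{inner}, and the parents of leaves are \emph{tips}. Every tip has the same number $\Lambda$ of leaves, each of rate
\[
b_*=\frac{\delta\xi}{2\Lambda}.
\]
For an inner vertex $u$, let $\overline D(u)$ be computed by \eqref{D}, starting from the value $\delta/2$ at the tips. It depends only on the labels of inner vertices $v\succ u$. Probabilities concerning a template refer to labels which are independent copies of $z$. For a template, $\Sigma_0$ is the sum of $m$ over the roots and $\Sigma_1$ the sum over all other vertices.

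\begin{theorem}\label{place}
Suppose that for each large $n$ we have a tolerance $\Delta$, a number $N$, a template, and for each tip an event, determined by the labels of the inner vertices, on which that tip is called \emph{open}. Assume the following.
\begin{enumerate}
\item[(i)] The height is $O(\log n)$, and there are at most $n/\log^3n$ inner vertices.
\item[(ii)] $\PP(\overline D(u)<\delta)\ge q$ for every inner $u$, where $q>0$ is a constant.
\item[(iii)] Each tip is open with probability $o(\Lambda/n)$, uniformly over tips, and with probability tending to $1$ some tip is open.
\item[(iv)] With probability tending to $1$, every leaf $v$ of every open tip satisfies $\cR(v)(\Sigma_0|\log\Delta|+\Sigma_1/\Delta)\le N$.
\end{enumerate}
Then, with probability tending to $1$, there is a $\Delta$-reliable learner with $N_\Delta(k)\le CN$ for all but $o(n)$ values of $k$.
\end{theorem}

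\begin{proof}
\emph{The inner vertices.} Reserve disjoint pools of $\lceil\log^2n\rceil$ concepts, one for each inner vertex. This uses $o(n)$ concepts; call the others \emph{free}. Fill the inner vertices from the tips towards the roots. At $u$, take the first concept in its pool whose row of $A$, read at the inner descendants of $u$, gives $\overline D(u)<\delta$. The rows of this pool have not been examined before. By (ii), the probability that some vertex cannot be filled is at most $n(1-q)^{\log^2n}\to0$. Condition on the entries of $A$ with both indices in the pools, and assume that all inner vertices have been filled.

\emph{The leaves.} The row of a free concept $j$ labels the inner vertices by independent copies of $z$. If some tip is open for these labels, $j$ applies to the first such tip $v$. It is accepted, and put at a leaf of $v$, if $v$ has at most $\Lambda$ applicants and $x_{kj}\ge\xi$ for all concepts $k$ placed at $v$ or at its ancestors. Delete the unused leaves. Every concept $j$ which is still unplaced becomes an isolated root of rate $(\Delta/n)\min_{k\ne j}x_{kj}$.

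\emph{Reliability.} Let $k$ be placed at an inner vertex. With the labels of the target $k$, every tip $v\succeq k$ has $D(v)\le\Lambda b_*/\xi=\delta/2$. Since \eqref{D} is monotone, $D(k)\le\overline D(k)<\delta$. All other concepts have $D(k)=0$, so Lemma \ref{reliable} applies.

\emph{Speed.} Fix a free concept $k$. By (iii) it applies to a tip with probability $1-o(1)$. Given row $k$, the expected number of other applicants to that tip is $o(\Lambda)$. The condition involving $\xi$ concerns $O(\log n)$ entries of column $k$, and fails with probability $O(1/\log n)$. Thus $k$ is accepted with probability $1-o(1)$.

The placement does not depend on entries of $A$ with two free indices. Label the template by row $k$, using fresh copies of $z$ at the unused leaves and at $k$ itself. Given the inner labels and the placement, the labels of the leaves are independent copies of $z$. So all the labels are independent copies of $z$, and (iv) applies to them. In the actual forest $\cR(k)$ and $\Sigma_0$ are the same as in the template. Omitting leaves only decreases $\Sigma_1$, and the isolated roots add at most $\Delta$ to it. Since $\Sigma_0\ge1$, Lemma \ref{speed} gives $N_\Delta(k)\le CN$ with probability $1-o(1)$. Markov's inequality, applied to the number of $k$ for which this fails, completes the proof.
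\end{proof}

\section{Convergence of the fastest memoryless learner}\label{sec4}

To bound sums of nonnegative terms we shall use
\begin{equation}\label{sub}
\E\Bigl(\sum_iV_i\Bigr)^\theta\le\sum_i\E V_i^\theta,\qquad0<\theta\le1.
\end{equation}

\subsection{The case of fixed $\Delta$}\label{secA}
The template is made of short chains of concepts, which we call blocks. Their parameters do not depend on $n$. They are supplied by the following lemma, proved in the Appendix.

\begin{lemma}\label{blocks}
For every $\chi'>1-1/\kappa$ there are integers $\ell\ge1$, $M\ge2$ and numbers $0<\epsilon<\delta$, $0<c_0\le1$, $0<\theta\le1$, with $\theta<\alpha$, which have the following properties. Let $Y_i=\epsilon^iz_1\cdots z_i$, where the $z_i$ are independent copies of $z$, and put
\[
\mu=M^{1-\theta}\E Y_\ell^\theta,\qquad
\rho=\PP(Y_\ell\ge M,\text{ and }Y_i\ge c_0\text{ for all }i<\ell).
\]
Then $\mu<1$, and $\rho=M^{-s}$ with $1<s<\infty$ and $(1-1/s)/\theta<\chi'$.
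\end{lemma}

Markov's inequality gives $M\rho\le\mu$.

\begin{theorem}\label{mainA}
Assume \eqref{hyp} and fix $0<\Delta<1/2$. The learning exponent is $1-1/\kappa$, where $\kappa$ is given by \eqref{kappa} if $\Delta<H$, and $\kappa=1$ otherwise.
\end{theorem}

\begin{proof}
The lower bound is trivial if $\kappa=1$. Otherwise it follows from \eqref{count} and Theorem \ref{lowA}, with $p$ close to $\kappa$.

For the upper bound, take $\chi'>1-1/\kappa$, the parameters of Lemma \ref{blocks}, and a small $\eta>0$. Put
\[
r=\left\lfloor\frac{(1-\eta)\log n}{s\log M}\right\rfloor,\qquad K=\left\lceil(M\rho)^{-r}\log n\right\rceil,\qquad\Lambda=\lceil n^{2\eta}\rceil.
\]
Then $\rho^r=\Theta(n^{\eta-1})$ and $K\le n^{1-1/s+o(1)}$.

A \emph{block} consists of $\ell$ vertices, each after the first being the only child of the one before, with rate $\epsilon$. There are $r$ generations of blocks. The first has $K$ blocks, whose first vertices are the roots. In each generation before the last, the last vertex of a block has $M$ children of rate $\epsilon/M$, each of which begins a new block. The last vertices of the blocks of generation $r$ are the tips. A block is \emph{good} if its labels satisfy the event defining $\rho$. A tip is open if all $r$ blocks leading to it are good. We check the conditions of Theorem \ref{place}.

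(i) The height is $O(\log n)$. The number of inner vertices is $O(KM^r)=O(n^{1-\eta}\log n)$.

(ii) In passing from the first vertex of a block to its $(i+1)$st vertex, $c$ is multiplied by the variable $Y_i$ of that block. In passing to the first vertex of a following block it is multiplied by $Y_\ell/M$. Hence the sum of $\E c(v)^\theta$ over the first vertices of a generation is multiplied by $\mu$ from each generation to the next. The same holds within the descendants of any vertex.

For an inner vertex $v$ which is not a tip, expanding \eqref{D} gives
\begin{equation}\label{Dbar}
\overline D(v)\le2\sum_{\text{inner }v'\succ v}b_{v'}(1+z_{v'})\prod_{v\prec u\prec v'}b_uz_u.
\end{equation}
Since $\E(1+z)^\theta<\infty$, it follows from \eqref{sub} that $\E\overline D(v)^\theta\le C\sum_{i\geq 0}\mu^i$. So there is a constant $D_0$ with $\PP(\overline D(v)\le D_0)\ge1/2$ for all inner $v$. Choose $t>0$ with $\epsilon(1+t+tD_0)<\delta$.

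An inner vertex $u$ which is not a tip has at most $M$ children, of total rate $\epsilon$. If each child $v$ has $z_v\le t$ and $\overline D(v)\le D_0$, then $\overline D(u)<\delta$. These events are independent, so we may take $q=(\PP(z\le t)/2)^M$. This is positive by the second part of \eqref{hyp}. At the tips there is nothing to prove.

(iii) A tip is open with probability $\rho^r=o(\Lambda/n)$. The number $X$ of open tips has mean $KM^{r-1}\rho^r\ge(\log n)/M$. Tips in different trees are independent. Given that a tip is open, the expected number of open tips in its tree whose ancestry differs from its own in exactly the last $i$ blocks is at most $(M\rho)^i\le\mu^i$. Therefore
\begin{equation}\label{var}
\operatorname{Var}X\le\frac{\E X}{1-\mu},
\end{equation}
and $\PP(X=0)\to0$ by Chebyshev's inequality.

(iv) On the way to an open tip, $c\ge1$ at the first vertex of each block and $c\ge c_0$ at all inner vertices. At a leaf $v$ of that tip, $c(v)\ge b_*$. Thus
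\[
\cR(v)\le C\log n+1/b_*\le n^{2\eta+o(1)}.
\]
By the computation in (ii), generation $i$ contributes at most $CK\mu^{i-1}$ to the sum of $\E m^\theta$ over all vertices, and the leaves contribute at most $CK\Lambda$. By \eqref{sub} and Markov's inequality, $\Sigma_0+\Sigma_1\le(K\Lambda\log n)^{1/\theta}$ with probability tending to $1$. So (iv) holds with $N=n^{\chi'+2\eta+2\eta/\theta}$.

It remains to take $\chi'$ close to $1-1/\kappa$, and then $\eta$ small.
\end{proof}

\subsection{The case $\beta=0$, $\Delta=n^{-\gamma}$}
Here a bounded number of levels is enough. The thresholds are those which appeared in the lower bound.

\begin{theorem}\label{mainB}
Assume \eqref{hyp} with $\beta=0$, and let $\Delta=n^{-\gamma}$ with $\gamma>0$ fixed. The learning exponent is $\chi(\gamma)$.
\end{theorem}

\begin{proof}
The lower bound follows from \eqref{count} and Theorem \ref{lowB}.

For the upper bound let $\theta=1-1/\log n$. Since $\PP(z>t)\le C/t$,
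\begin{equation}\label{theta}
\E(1+z)^\theta\le C\log n,\qquad\text{and}\qquad b^\theta\le e^2b\quad\text{for }b\ge n^{-2}.
\end{equation}
Let $\chi=\chi(\gamma)$, and let $r$ be the least index attaining the minimum in \eqref{chi}.

If $r=1$, make every concept an isolated main root. This is essentially the learner of \cite{kr}, and it is $\Delta$-reliable. Lemma \ref{speed} gives $N_\Delta(k)\le C|\log\Delta|\sum_{j\ne k}1/x_{kj}$. By \eqref{sub} and \eqref{theta} this is at most $n^{1+o(1)}$ with probability $1-o(1)$ for each $k$, which suffices.

Let $r\ge2$, and put $t_i=n^{\chi-(i-1)\gamma}$. Then $t_{i+1}=\Delta t_i$ and $t_1\cdots t_r=n$. The index $r-1$ gives a strictly larger value in \eqref{chi}, which means that $1/r>(r-1)\gamma/2$. Hence $t_r$ is a positive power of $n$. Take $\eta>0$ so small that $t_r\ge n^{2\eta}$.

The template has $r-1$ inner levels. The first consists of $K=\lceil t_1n^{(r-1)\eta}\rceil$ roots. A vertex on level $i\le r-2$ has $\lceil t_{i+1}n^{-\eta}\rceil$ children of rate $1/t_i$, so their total rate is $O(\Delta n^{-\eta})$. The tips are on level $r-1$, and $\Lambda=\lceil t_rn^\eta\rceil$. Thus
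\[
b_*=n^{-\eta+o(1)}/t_{r-1},\qquad\Lambda b_*\le\Delta,
\]
and all rates are at least $n^{-2}$. A vertex on level $i$ is good if its label is at least $t_i$. A tip is open if it and all its ancestors are good. Again we check the conditions of Theorem \ref{place}.

(i) There are $\Theta(t_1\cdots t_{r-1}n^\eta)=\Theta(n^{1+\eta}/t_r)$ tips, and so $O(n^{1-\eta})$ inner vertices.

(ii) For an inner vertex $u$ which is not a tip, \eqref{Dbar}, \eqref{sub} and \eqref{theta} give $\E\overline D(u)^\theta\le\Delta n^{-\eta+o(1)}$. Since $\delta^\theta\ge\Delta$, we get $\PP(\overline D(u)\ge\delta)\to0$.

(iii) A tip is open with probability $\Theta(t_r/n)=o(\Lambda/n)$, and the expected number of open tips is $\Theta(n^\eta)$. A vertex on level $i\le r-2$ has $O(n^{-\eta})$ good children on average. So the argument for \eqref{var} applies with $\mu=1/2$, and some tip is open with probability tending to $1$.

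(iv) On the way to an open tip $c\ge1$, and at each of its leaves $c\ge t_{r-1}b_*$. Hence $\cR\le n^{\eta+o(1)}$ at these leaves. Summing level by level with \eqref{sub} and \eqref{theta}, we find
\[
\E\Sigma_0^\theta\le Kn^{o(1)},\qquad\E\Sigma_1^\theta\le K\Delta n^{o(1)}.
\]
As $\theta\to1$, Markov's inequality gives $\Sigma_0\le Kn^{o(1)}$ and $\Sigma_1\le K\Delta n^{o(1)}$ with probability tending to $1$. So (iv) holds with $N=n^{\chi+(r+1)\eta}$. Since $\eta$ is arbitrarily small, the proof is complete.
\end{proof}

\appendix

\section{Choice of the blocks}

We prove Lemma \ref{blocks}. Once $\mu<1$ and $\rho>0$ are known, the inequality $M\rho\le\mu$ shows that $1<s<\infty$.

\subsection{The case $\beta>0$}
Take $\theta=1$, and choose $\kappa<p<s_0<\alpha$ with $1-1/s_0<\chi'$. Whether or not $\Delta<H$, the definition of $\kappa$ gives $\|z\|_\kappa=\max(1/\delta,\E z)$. Choose $\epsilon$ with
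\[
\|z\|_\kappa<1/\epsilon<\|z\|_p.
\]
Then $\epsilon<\delta$, and $\mu=(\epsilon\,\E z)^\ell<1$ for every $\ell$. On the other hand, $\E Y_\ell^p=(\epsilon\|z\|_p)^{p\ell}$ tends to infinity with $\ell$.

If we had $\PP(Y_\ell\ge M)\le M^{-s_0}$ for all $\ell$ and all integers $M\ge2$, these moments would be bounded, because $p<s_0$. So there are $\ell$ and $M$ with $\PP(Y_\ell\ge M)>M^{-s_0}$. The $Y_i$ are almost surely positive, and therefore $\rho>M^{-s_0}$ when $c_0$ is small enough. Thus $s<s_0$, as required.

\subsection{The case $-1<\beta\le0$}
Now $\kappa=1$ and $\alpha\le1$. Take $\ell=1$ and $c_0=1$, and choose $0<\theta<\alpha$ with $1/\theta-1/\alpha<\chi'$. For a large integer $M$ put
\[
t=(2M\,\E z^\theta)^{1/\theta},\qquad\epsilon=M/t.
\]
Since $\theta<1$, we have $\epsilon\to0$ as $M\to\infty$, so eventually $\epsilon<\delta$. Also $\mu=Mt^{-\theta}\E z^\theta=1/2$. Finally,
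\[
\rho=\PP(z\ge t)=\Theta(M^{-\alpha/\theta}).
\]
Hence $s\to\alpha/\theta$ and $(1-1/s)/\theta\to1/\theta-1/\alpha<\chi'$, and any sufficiently large $M$ will do. \qed

\end{document}
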